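\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sX}{{\R^{d_x}}}
\newcommand{\sY}{{\R^{d_y}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Finite characterizations of smooth min-max games:\\ a Whitney extension theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-case guarantees for first-order methods are derived from inequalities between iterates, gradients and function values. For smooth convex--concave functions, the inequalities in use do not guarantee that the data come from such a function. We give explicit inequalities, comparing mixtures of data points, that are necessary for interpolation and sufficient up to a factor in the smoothness constant. If each player has at most $n$ variables, the factor depends only on $n$, and it is enough to test $n+2$ points at a time. This number is optimal. In arbitrary dimension, for $N$ points and condition number $\kappa$, inequalities on $O(\kappa)$ points at a time lose only a factor $O(\ln N\ln 2\kappa)$ in the condition number. Two-point inequalities must lose a factor of order $\kappa$.
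\end{abstract}

\section{Introduction}

We study the saddle point problem
\begin{equation}\label{problem}
    \min_{x\in\sX}\ \max_{y\in\sY}\ f(x,y),
\end{equation}
where $f$ is $\mu$-strongly convex in $x$, $\mu$-strongly concave in $y$, and has an $L$-Lipschitz gradient. We denote this class by $\cS_{\mu,L}$. The value $\mu=0$ is allowed, and for $\mu>0$ we put $\kappa=L/\mu$.

A first-order method sees $f$ only through finitely many points, gradients and values. Its worst case can therefore be written as an optimization problem over such data, the performance estimation problem (PEP) \cite{drori,taylor}. Computations of this type guide the analysis of alternating methods for \eqref{problem} \cite{lee,kgk26,shugart}. They describe the true worst case only to the extent that the constraints imposed on the data force the existence of an \emph{interpolating} function in the class.

For smooth convex functions, inequalities on pairs of points do this exactly \cite{taylor,azagra}. The same holds for smooth functions without convexity \cite{wells,legruyer}, which sharpens Whitney's extension theorem \cite{whitney}. Pairs are not enough for monotone Lipschitz operators \cite{ryu}, and general ways to strengthen an incomplete description were proposed in \cite{rubbens}. In the convex--concave setting, Krivchenko, Gasnikov and Kovalev solved the non-smooth and the bilinearly coupled cases \cite{kgk24}. They then found stronger two-point necessary conditions for $\cS_{\mu,L}$ and pointed out that interpolation conditions for this class were missing \cite{kgk26}.

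In this paper we solve the interpolation problem for $\cS_{\mu,L}$ in the sense customary in extension theory, that is, up to a controlled factor in $L$. Our conditions have the shape of the new inequalities of \cite{kgk26}, but they compare \emph{mixed strategies}, that is, convex combinations of data points. Let $n=\max\{d_x,d_y\}$.
\begin{itemize}
\item Any set of data, finite or infinite, that satisfies the conditions on every $n+2$ points is interpolated by a function in $\cS_{\mu,C_nL}$ (Theorem~\ref{teo:main}). The constant $C_n$ does not depend on $\mu$, $L$ or the number of points. With $n+1$ points, no conditions can have this property (Theorem~\ref{teo:simplex}).
\item For $N$ points in any dimension, finitely many of the conditions, each on at most $2\lceil\kappa\rceil+1$ points, give interpolation in $\cS_{\mu/2,L'}$ with $L'=O(L\ln N\ln 2\kappa)$ (Theorem~\ref{teo:dimfree}). They are linear in the Gram matrices, so they define a semidefinite PEP that is tight up to logarithmic factors in $\kappa$.
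\item A polylogarithmic loss is impossible with fewer than $\widetilde\Omega(\kappa)$ points per inequality, and our conditions can lose a factor of order $\ln N$ (Theorems~\ref{teo:simplex} and~\ref{teo:tree}).
\end{itemize}

The first statement is a finiteness principle in the sense of Brudnyi and Shvartsman \cite{brudnyi} and Fefferman \cite{fefferman}; see \cite{drake} for strongly convex functions. To our knowledge, none was known for convex--concave functions. The usual gluing by a partition of unity does not preserve convexity. We instead obtain the interpolant as the value of an auxiliary game between mixed strategies.

\section{Preliminaries}

We write $z=(x,y)$. Norms without a subscript are Euclidean.

\begin{definition}
Let $0\le\mu<L$. A differentiable $f:\sX\times\sY\to\R$ belongs to $\cS_{\mu,L}$ if $\nabla f$ is $L$-Lipschitz and $f-\frac\mu2\|x\|^2+\frac\mu2\|y\|^2$ is convex in $x$ and concave in $y$.
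\end{definition}

\begin{definition}
Let $I$ be a non-empty set of any cardinality. A sequence $A=\{(x_i,y_i,g^x_i,g^y_i,f_i)\}_{i\in I}$ is \emph{$\cS_{\mu,L}$-interpolable} if some $f\in\cS_{\mu,L}$ satisfies $f(z_i)=f_i$ and $\nabla f(z_i)=g_i:=(g^x_i,g^y_i)$ for all $i\in I$.
\end{definition}

Following \cite{kgk24,kgk26}, we put
\[
    d_{ij}=f_i-f_j-\ip{g^x_j}{x_i-x_j}-\ip{g^y_i}{y_i-y_j}.
\]
We use three transformations of a sequence.
\begin{itemize}
\item The \emph{shift} $A^\mu$ has entries $(x_i,\,y_i,\,g^x_i-\mu x_i,\,g^y_i+\mu y_i,\,f_i-\frac\mu2\|x_i\|^2+\frac\mu2\|y_i\|^2)$. It replaces $d_{ij}$ by $d_{ij}-\frac\mu2\|z_i-z_j\|^2$. If $A^\mu$ is $\cS_{0,L}$-interpolable, then $A$ is $\cS_{\mu,L+\mu}$-interpolable.
\item The \emph{mirror} of $A$ has entries $(y_i,x_i,-g^y_i,-g^x_i,-f_i)$. It exchanges the players and replaces $d_{ij}$ by $d_{ji}$.
\item \emph{Scaling} divides all $f_i$ and $g_i$ by the same positive number.
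\end{itemize}

\begin{lemma}\label{lem:compact}
If every finite subsequence of $A$ is $\cS_{\mu,L}$-interpolable, then so is $A$.
\end{lemma}
\begin{proof}
By the Arzel\`a--Ascoli theorem, the functions in $\cS_{\mu,L}$ that interpolate one fixed point form a compact set for locally uniform convergence of values and gradients. Every other point defines a closed subset, and these subsets have the finite intersection property.
\end{proof}

We use Sion's minimax theorem \cite{sion} and three more classical facts. By Helly's theorem, a finite family of convex sets in $\R^n$ has a common point if every subfamily of at most $n+1$ sets does. By John's theorem, every origin-symmetric convex body $B\subset\R^m$ satisfies $E\subset B\subset\sqrt m\,E$ for some centered ellipsoid $E$. Finally, for $1<r\le2$ we have \cite{bcl}
\[
    \tfrac12\|u+c\|_r^2+\tfrac12\|u-c\|_r^2\ge\|u\|_r^2+(r-1)\|c\|_r^2 .
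\]
If $N\ge3$ and $r=1+1/\ln N$, then $\|c\|_1^2\le8\|c\|_r^2$ on $\R^N$. Hence, for all $u,c\in\R^N$,
\begin{equation}\label{eq:lr}
    s\mapsto 8\ln N\,\|u+sc\|_r^2-s^2\|c\|_1^2\quad\text{is convex on }\R .
\end{equation}

\section{Auxiliary results}

\subsection{Constraints on mixed strategies}

Let $\Delta_I$ be the set of finitely supported probability vectors on $I$, and let $\one_j$ be the unit mass at $j$. For $p\in\Delta_I$ we write $x_p=\sum_ip_ix_i$, and similarly $y_p$, $g^x_p$, $g^y_p$. We also write $d_{pj}=\sum_ip_id_{ij}$ and $d_{jp}=\sum_ip_id_{ji}$.

\begin{definition}
A sequence satisfies the \emph{mixed constraints} $\M(L)$ if, for all $j\in I$ and $p,q\in\Delta_I$,
\begin{align}
    \|g^y_p-g^y_q\|^2&\le2L^2\|x_p-x_q\|^2+8L\,(d_{pj}+d_{qj}),\label{eq:My}\\
    \|g^x_p-g^x_q\|^2&\le2L^2\|y_p-y_q\|^2+8L\,(d_{jp}+d_{jq}).\label{eq:Mx}
\end{align}
A sequence $A$ satisfies $\M(\mu,L)$ if $A^\mu$ satisfies $\M(L)$.
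\end{definition}

The mirror exchanges \eqref{eq:My} and \eqref{eq:Mx}. The choice $p=q=\one_i$ gives $d_{ij}\ge0$, the non-smooth interpolation condition of \cite{kgk24}. The choice $p=\one_i$, $q=\one_j$ gives the two new inequalities of \cite{kgk26}, up to constants. The next proof averages subgradient inequalities, in the spirit of the transportation formula of \cite{burachik}.

\begin{lemma}\label{lem:necessary}
Every $\cS_{\mu,L}$-interpolable sequence satisfies $\M(\mu,L)$.
\end{lemma}
\begin{proof}
Pass to $A^\mu$. It is interpolated by a convex--concave $f$ whose partial gradients are $L$-Lipschitz in each variable separately. For every $y$,
\[
    f(x_p,y)\le\sum_ip_if(x_i,y)\le\sum_ip_i\bigl(f_i+\ip{g^y_i}{y-y_i}\bigr)=:u(y),
\]
while $f(x_p,y_j)\ge f_j+\ip{g^x_j}{x_p-x_j}=u(y_j)-d_{pj}$. Thus $u-f(x_p,\cdot)$ is non-negative, has an $L$-Lipschitz gradient, and is at most $d_{pj}$ at $y_j$. One gradient step of size $1/L$ from $y_j$ shows that
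\[
    \|g^y_p-\nabla_yf(x_p,y_j)\|^2\le2Ld_{pj}.
\]
The same holds for $q$, so $\|g^y_p-g^y_q\|\le L\|x_p-x_q\|+\sqrt{2Ld_{pj}}+\sqrt{2Ld_{qj}}$. Squaring gives \eqref{eq:My}, and the mirror gives \eqref{eq:Mx}.
\end{proof}

When an index $j$ is fixed, we abbreviate
\begin{equation}\label{eq:local}
    X_i=x_i-x_j,\qquad G_i=g^y_i-g^y_j,\qquad\delta_i=d_{ij}.
\end{equation}

\begin{lemma}\label{lem:signed}
Let a finite sequence satisfy $\M(1)$ and fix $j\in I$. For all $c\in\R^I$ and $t>0$,
\[
    \Bigl\|\sum_ic_iG_i\Bigr\|\le\sqrt2\,\Bigl\|\sum_ic_iX_i\Bigr\|+\sum_i|c_i|\Bigl(t+\frac{2\delta_i}t\Bigr).
\]
\end{lemma}
\begin{proof}
We may assume $\|c\|_1=1$. Complete the positive and negative parts of $c$ to probability vectors $p$ and $q$ by adding mass at $j$. Then $d_{pj}+d_{qj}=\sum_i|c_i|\delta_i=:D$. Apply \eqref{eq:My} and the inequality $\sqrt{8D}\le t+2D/t$.
\end{proof}

\subsection{An interpolation formula}

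We now split the interpolation problem into independent problems, one for each point and each player. Each of them asks for a single convex function.

\begin{definition}
Let $I$ be finite and $\Lambda>0$. A \emph{$\Lambda$-corrector} of $A$ at $j\in I$ is a continuous convex function $\alpha_j:\Delta_I\to\R$ such that
\[
    0\le\alpha_j(p)\le\Lambda d_{pj}\qquad\text{and}\qquad p\mapsto\alpha_j(p)+\Lambda^2\|x_p\|^2-\|g^y_p\|^2\ \text{ is convex}.
\]
\end{definition}

By convexity, the upper bound needs to be checked only at the vertices $\one_i$. In the last condition we may replace $x_p$ and $g^y_p$ by $x_p-x_j$ and $g^y_p-g^y_j$, since this adds an affine function.

\begin{theorem}\label{teo:formula}
Suppose that a finite sequence $A$ and its mirror have $\Lambda$-correctors at every index. Then $A$ is $\cS_{0,7\Lambda}$-interpolable.
\end{theorem}
\begin{proof}
Divide the values and gradients by $\Lambda$ and the correctors by $\Lambda^2$, so that $\Lambda=1$. Let $\alpha_j$ be the correctors of $A$ and $\beta_j$ those of its mirror. In particular, $\alpha_j(\one_i)\le d_{ij}$ and $\beta_i(\one_j)\le d_{ij}$. For $p,q\in\Delta_I$ define
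\begin{align*}
    V(p,q)&=\sum_{i,j}p_iq_j\Bigl(f_j+\ip{g^x_j}{x_i-x_j}+\frac{d_{ij}}2\Bigr)+\frac12\sum_jq_j\alpha_j(p)-\frac12\sum_ip_i\beta_i(q),\\
    \Phi(x,p;y,q)&=V(p,q)+\ip{g^x_q}{x-x_p}+\ip{g^y_p}{y-y_q}+\frac12\|x-x_p\|^2-\frac12\|y-y_q\|^2 .
\end{align*}
The function $\Phi$ is continuous, jointly convex in $(x,p)$ and jointly concave in $(y,q)$. By analogy with the saddle envelope of \cite{attouch}, put
\begin{equation}\label{eq:formula}
    f(x,y)=\min_{p\in\Delta_I}\max_{q\in\Delta_I}\Phi(x,p;y,q)=\max_{q\in\Delta_I}\min_{p\in\Delta_I}\Phi(x,p;y,q).
\end{equation}
The first expression is convex in $x$, and the second is concave in $y$.

\emph{Smoothness.} Given $z$, choose a saddle point $(p,q)$ in \eqref{eq:formula} and let $h=(h^x,h^y)$, where
\[
    h^x=g^x_q+(x-x_p),\qquad h^y=g^y_p-(y-y_q).
\]
The function $\Phi(\cdot,\cdot\,;y,q)$ is a convex function of $p$ plus a smooth function of $(x,p)$, and $p$ minimizes it for the given $x$. So its directional derivative at $(x,p)$ towards any $(x',p')$ is at least $\ip{h^x}{x'-x}$. It follows that
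\[
    f(x',y)\ge\min_{p'}\Phi(x',p';y,q)\ge f(z)+\ip{h^x}{x'-x}.
\]
Thus $h^x$ is a subgradient of $f(\cdot,y)$ at $x$. Likewise, $h^y$ is a supergradient of $f(x,\cdot)$ at $y$.

Let $p',q',h'$ correspond to a second point $z'$, and put
\[
    a=(x'-x_{p'})-(x-x_p),\qquad b=(y'-y_{q'})-(y-y_q).
\]
By the definition of a corrector, $\frac12\alpha_j(p)-\frac16(\|g^y_p\|^2-\|x_p\|^2)$ is convex. Together with the bound on the directional derivative, this gives
\[
    \Phi(x',p';y,q)\ge f(z)+\ip{h^x}{x'-x}+\tfrac12\|a\|^2+\tfrac16\|g^y_{p'}-g^y_p\|^2-\tfrac16\|x_{p'}-x_p\|^2 .
\]
We have $\|x_{p'}-x_p\|^2\le2\|a\|^2+2\|x'-x\|^2$. Arguing in the same way in the concave variables at $(y',q')$, we obtain
\begin{align*}
    \Phi(x',p';y,q)&\ge f(z)+\ip{h^x}{x'-x}+\tfrac16\|a\|^2+\tfrac16\|g^y_{p'}-g^y_p\|^2-\tfrac13\|x'-x\|^2,\\
    \Phi(x',p';y,q)&\le f(z')-\ip{h'^y}{y'-y}-\tfrac16\|b\|^2-\tfrac16\|g^x_{q'}-g^x_q\|^2+\tfrac13\|y'-y\|^2 .
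\end{align*}
Since $h'-h=(g^x_{q'}-g^x_q+a,\ g^y_{p'}-g^y_p-b)$, these imply
\[
    f(z')-f(z)-\ip{h^x}{x'-x}-\ip{h'^y}{y'-y}\ge\tfrac1{12}\|h'-h\|^2-\tfrac13\|z'-z\|^2 .
\]
Add the same inequality with $z$ and $z'$ exchanged, and apply the Cauchy--Schwarz inequality:
\[
    \|h'-h\|\,\|z'-z\|\ge\tfrac16\|h'-h\|^2-\tfrac23\|z'-z\|^2 .
\]
Hence $\|h'-h\|\le(3+\sqrt{13})\|z'-z\|\le7\|z'-z\|$. A convex function with a continuous selection of subgradients is differentiable. So $f$ has continuous partial gradients $h^x,h^y$, and $f\in\cS_{0,7}$.

\emph{Interpolation.} The bounds on the correctors give
\[
    V(p,\one_j)\ge f_j+\ip{g^x_j}{x_p-x_j},\qquad V(\one_j,q)\le f_j+\ip{g^y_j}{y_q-y_j}.
\]
Taking $q=\one_j$, and then $p=\one_j$, in \eqref{eq:formula}, we get for all $x$ and $y$
\[
    f(x,y_j)\ge f_j+\ip{g^x_j}{x-x_j},\qquad f(x_j,y)\le f_j+\ip{g^y_j}{y-y_j}.
\]
Therefore $f(z_j)=f_j$ and $\nabla f(z_j)=g_j$.
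\end{proof}

The simplest corrector shows what two-point constraints guarantee.

\begin{corollary}\label{cor:pairs}
Let $\mu>0$. If $\|g_i-g_j\|\le L\|z_i-z_j\|$ and $d_{ij}\ge\frac\mu2\|z_i-z_j\|^2$ for all $i,j$, then $A$ is $\cS_{\mu/2,\,64\kappa L}$-interpolable.
\end{corollary}
\begin{proof}
The sequence $A^{\mu/2}$ satisfies $\|g_i-g_j\|^2\le\frac94L^2\|z_i-z_j\|^2\le9\kappa Ld_{ij}$. So $\alpha_j(p)=\|g^y_p-g^y_j\|^2$ is a $9\kappa L$-corrector of any finite subsequence, and the same applies to the mirror. Use Theorem~\ref{teo:formula} and Lemma~\ref{lem:compact}.
\end{proof}

\subsection{A selection lemma for nested norms}

We shall build correctors as sums over infinitely many scales. The results of this subsection keep the total contribution of these scales bounded. Fix $m\ge2$ and put
\begin{equation}\label{eq:constants}
    \eta=(m+1)^{-1/2}(8m^3)^{-m/2},\qquad R=2/\eta,\qquad K=m/\eta .
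\end{equation}
A \emph{body} is an origin-symmetric compact convex subset of $\R^m$ with non-empty interior, and $\|\cdot\|_B$ is the norm whose unit ball is the body $B$. For a bounded set $W$ we use the Kolmogorov widths and their sum:
\[
    \omega_r(W,B)=\inf\{s\ge0:\ W\subset E+sB\text{ for a subspace }E\text{ with }\dim E\le r\},
\]
\[
    \Psi(W,B)=\sum_{r=0}^{m-1}\omega_r(W,B).
\]
Each $\omega_r$ is non-decreasing in $W$ and non-increasing in $B$. Directly from the definition,
\begin{equation}\label{eq:addball}
    \Psi(W+\lambda B,B)\le\Psi(W,B)+m\lambda\qquad(\lambda\ge0).
\end{equation}
If $W$ is the Euclidean unit ball and $\|\xi\|_B^2=\ip{P\xi}{\xi}$, then $\omega_0^2\ge\dots\ge\omega_{m-1}^2$ are the eigenvalues of $P$ \cite{pinkus}.

\begin{lemma}\label{lem:drop}
Let $W$ and $B\subset B'$ be bodies. If $w\in W$ and $\|w\|_{B'}\le\eta\|w\|_B$, then
\[
    \Psi(W,B')\le\Psi(W,B)-\eta\|w\|_B .
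\]
\end{lemma}
\begin{proof}
The case $w=0$ is clear. Otherwise rescale $W$ and $w$ so that $\|w\|_B=1$. By John's theorem, we can choose coordinates in which $W$ lies between the Euclidean balls of radii $1$ and $\sqrt m$, and positive definite matrices $P,P'$ with
\[
    \tfrac1m\ip{P\xi}{\xi}\le\|\xi\|_B^2\le\ip{P\xi}{\xi},\qquad
    \ip{P'\xi}{\xi}\le\|\xi\|_{B'}^2\le m\ip{P'\xi}{\xi}.
\]
Then $P'\preceq P$. Let $\sigma_r$ and $\sigma'_r$, $0\le r<m$, be the square roots of the eigenvalues of $P$ and $P'$ in decreasing order. We have
\begin{equation}\label{eq:widths}
    \omega_r(W,B)\ge\sigma_r/\sqrt m,\qquad\omega_r(W,B')\le m\sigma'_r .
\end{equation}
Put $S=P+\eta^2\mathrm{Id}$ and $S'=P'+\eta^2\mathrm{Id}$. Then $\ip{Sw}{w}\ge1$ and $\ip{S'w}{w}\le(m+1)\eta^2=(8m^3)^{-m}$. So all eigenvalues of $S^{-1/2}S'S^{-1/2}$ lie in $(0,1]$, and one of them is at most $(8m^3)^{-m}$. Hence $\det S'\le(8m^3)^{-m}\det S$, and for some $r$
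\[
    \eta^2+(\sigma'_r)^2\le\frac{\eta^2+\sigma_r^2}{8m^3}.
\]
This implies both $m\sigma'_r\le\sigma_r/(2\sqrt m)$ and $\sigma_r\ge2\sqrt m\,\eta$. By \eqref{eq:widths}, the $r$-th width drops by at least $\eta$. The other widths do not increase.
\end{proof}

\begin{lemma}[Selection]\label{lem:selection}
Let $t_k=R^k$ for $k\in\Z$. Let $\|\cdot\|_{(k)}$ be norms on $\R^m$ that are non-increasing in $k$, and let $\gamma\in\R^m$ satisfy
\begin{equation}\label{eq:gamma}
    t_k\le\max\{\ip{\gamma}{v}:\ \|v\|_{(k)}\le1\}\le2t_k\qquad(k\in\Z).
\end{equation}
Then there are vectors $v_k\in\R^m$ such that
\[
    \ip{\gamma}{v_k}=t_k\quad\text{for all }k,\qquad\sum_{k\le l}\|v_k\|_{(l)}\le K\quad\text{for all }l.
\]
\end{lemma}
\begin{proof}
It is enough to treat indices in a finite range $k_0\le k\le l\le k_1$. Indeed, the conclusion includes the bound $\|v_k\|_{(k)}\le K$, so a diagonal argument then covers $\Z$.

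We minimize $\max_l\sum_{k\le l}\|v_k\|_{(l)}$ subject to $\ip{\gamma}{v_k}=t_k$. The objective is coercive, so the minimum is attained. By the minimax theorem, it suffices to show that $\sum_k\rho_k\le K$ for every probability vector $(\lambda_l)$ on $[k_0,k_1]$, where
\[
    \rho_k=\inf\Bigl\{\sum_{l\ge k}\lambda_l\|v\|_{(l)}:\ \ip{\gamma}{v}=t_k\Bigr\}.
\]
Let $B_k$ be the body whose support function is $\|\cdot\|_{(k)}$. Then $B_k\subset B_{k-1}$, and \eqref{eq:gamma} says that $t_k\le\|\gamma\|_{B_k}\le2t_k$. Put $\lambda_{k_0-1}=0$ and consider the Minkowski sums $W_k=\sum_{l\ge k}\lambda_lB_l$.

The support function of $W_k$ at $v$ is $\sum_{l\ge k}\lambda_l\|v\|_{(l)}\ge\rho_k|\ip{\gamma}{v}|/t_k$. Hence $w_k=\rho_k\gamma/t_k$ belongs to $W_k$. Moreover,
\[
    \|w_k\|_{B_k}\ge\rho_k,\qquad\|w_k\|_{B_{k-1}}\le2\rho_k/R=\eta\rho_k .
\]
The set $W_k$ is either a body or $\{0\}$, and in the latter case $\rho_k=0$. So \eqref{eq:addball} and Lemma~\ref{lem:drop} give, for $k_0\le k\le k_1$,
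\[
    \Psi(W_{k-1},B_{k-1})\le\Psi(W_k,B_{k-1})+m\lambda_{k-1}\le\Psi(W_k,B_k)-\eta\rho_k+m\lambda_{k-1}.
\]
Also $\Psi(W_{k_1},B_{k_1})\le m\lambda_{k_1}$. Summing over $k$ yields $0\le m-\eta\sum_k\rho_k$, as required.
\end{proof}

\section{Interpolation conditions for smooth convex--concave functions}

\subsection{Fixed dimension}

\begin{theorem}[Extension theorem and finiteness principle]\label{teo:main}
Let $n=\max\{d_x,d_y\}$. There is a constant $C_n\le(n+1)^{O(n)}$ such that, for all $0\le\mu<L$ and every sequence $A$, finite or infinite, each of the following statements implies the next one.
\begin{enumerate}
\item[(1)] $A$ is $\cS_{\mu,L}$-interpolable.
\item[(2)] Every subsequence of at most $n+2$ points is $\cS_{\mu,L}$-interpolable.
\item[(3)] Every subsequence of at most $n+2$ points satisfies $\M(\mu,L)$.
\item[(4)] $A$ is $\cS_{\mu,C_nL}$-interpolable.
\end{enumerate}
In particular, values and gradients given on an arbitrary subset of $\sX\times\sY$ extend to a convex--concave function with Lipschitz gradient if and only if they satisfy $\M(L)$ for some $L$.
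\end{theorem}
\begin{proof}
The implication $(1)\Rightarrow(2)$ is trivial, and $(2)\Rightarrow(3)$ is Lemma~\ref{lem:necessary}. Assume (3). After a shift and a scaling, we have $\mu=0$ and $L=1$. By Lemma~\ref{lem:compact}, we may assume that $I$ is finite. Let $R$ and $K$ be given by \eqref{eq:constants} with $m=n+1$. We construct a $\Lambda$-corrector at an arbitrary index $j$, with
\[
    \Lambda=36nK^2R^4 .
\]
The mirror also satisfies (3), so Theorem~\ref{teo:formula} will give (4) with $C_n=7\Lambda+1$.

Use the notation \eqref{eq:local} and regard $X_i$ as a vector in $\R^n$. Fix one coordinate of $\sY$, let $\Gamma_i$ be that coordinate of $G_i$, and put $\xi_i=(X_i,\Gamma_i)\in\R^m$. A general point of $\R^m$ is written $\xi=(X,\Gamma)$.

\emph{Step 1: a linear approximation at each scale.} We claim that for every $t>0$ there is $b\in\R^n$ with
\begin{equation}\label{eq:approx}
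    \|b\|\le\sqrt2,\qquad|\Gamma_i-\ip{b}{X_i}|\le t+2\delta_i/t\quad\text{for all }i\in I.
\end{equation}
By Helly's theorem, it suffices to find $b$ for the indices in a set $J$ with $|J|\le n+1$. The compact convex set
\[
    \bigl\{(\ip{b}{X_i}+r_i)_{i\in J}:\ \|b\|\le\sqrt2,\ |r_i|\le t+2\delta_i/t\bigr\}
\]
has support function $c\mapsto\sqrt2\|\sum_ic_iX_i\|+\sum_i|c_i|(t+2\delta_i/t)$. By Lemma~\ref{lem:signed}, applied to the subsequence indexed by $J\cup\{j\}$, this is at least $\sum_ic_i\Gamma_i$. So the set contains $(\Gamma_i)_{i\in J}$, which proves the claim.

\emph{Step 2: a summable choice of approximations.} Let $t_k=R^k$, let $\gamma$ be the last basis vector of $\R^m$, and define
\[
    \|v\|_{(k)}=\max\Bigl\{\frac{\|v\|}{2t_k},\ \max_{i\in I}\frac{|\ip{v}{\xi_i}|}{t_k^2+2\delta_i}\Bigr\}.
\]
These norms are non-increasing in $k$, and the upper bound in \eqref{eq:gamma} is clear. For the lower bound take $v=t_k(-b,1)$, where $b$ satisfies \eqref{eq:approx} with $t=t_k$. Let $v_k$ be the vectors from Lemma~\ref{lem:selection}. Since $\|v_k\|_{(k)}\le K$, we can write $v_k=t_k(-b_k,1)$ with $\|(b_k,1)\|\le2K$. Define the linear functions
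\[
    u_k(\xi)=\frac{\ip{v_k}{\xi}}{3Kt_k^2}=\frac{\Gamma-\ip{b_k}{X}}{3Kt_k}.
\]
They satisfy $|u_k(\xi)|\le\|\xi\|/t_k$. If $\delta_i\le t_l^2$, then $|\ip{v_k}{\xi_i}|\le3t_l^2\|v_k\|_{(l)}$. Therefore
\begin{equation}\label{eq:summable}
    \sum_{k\le l}t_k^2\,|u_k(\xi_i)|\le t_l^2\qquad\text{whenever }\delta_i\le t_l^2 .
\end{equation}
In particular, $|u_l(\xi_i)|\le1$ whenever $\delta_i\le t_l^2$.

\emph{Step 3: a convex function that is small on the data.} Let $H(u)=u^2$ for $|u|\le3$ and $H(u)=6|u|-9$ otherwise. This function is convex and $H(u)\le6|u|$. Put
\[
    \phi_k=t_k^2\,\max\bigl\{0,\ |u_k|+H(u_{k+1})-2\bigr\},\qquad\phi=18K^2R^2\sum_{k\in\Z}\phi_k .
\]
Each $\phi_k$ is convex and non-negative. We have $\phi_k(\xi)\le7t_k\|\xi\|$, and $\phi_k(\xi)=0$ once $t_k\ge\|\xi\|$. So $\phi$ is a finite convex function on $\R^m$, and hence continuous.

If $\delta_i\le t_k^2$, then $|u_k(\xi_i)|\le1$ and $|u_{k+1}(\xi_i)|\le1$, so $\phi_k(\xi_i)=0$. Thus $\phi(\xi_i)=0$ when $\delta_i=0$. When $\delta_i>0$, let $l$ be the smallest integer with $\delta_i\le t_l^2$. By \eqref{eq:summable},
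\[
    \sum_k\phi_k(\xi_i)\le\sum_{k<l}t_k^2\bigl(|u_k(\xi_i)|+6|u_{k+1}(\xi_i)|\bigr)\le(1+6R^{-2})\,t_l^2\le2R^2\delta_i .
\]
In both cases,
\begin{equation}\label{eq:small}
    \phi(\xi_i)\le36K^2R^4\delta_i .
\end{equation}

\emph{Step 4: curvature.} We show that
\begin{equation}\label{eq:curved}
    \psi(\xi):=\phi(\xi)+8K^2\|X\|^2-\Gamma^2\quad\text{is convex on }\R^m .
\end{equation}
Let $b_*$ be a limit point of $b_k$ as $k\to-\infty$, and let $\Pi$ be the hyperplane $\Gamma=\ip{b_*}{X}$. Take $\xi\notin\Pi$. Then $u_k(\xi)$ is unbounded as $k\to-\infty$ and tends to $0$ as $k\to+\infty$. So there is a largest $k$ with $|u_k(\xi)|>2$, and for this $k$ we have $|u_{k+1}(\xi)|\le2$. In a neighborhood of $\xi$, it follows that $\phi_k=t_k^2(|u_k|+u_{k+1}^2-2)$. Since
\[
    18K^2R^2t_k^2u_{k+1}^2=2(\Gamma-\ip{b_{k+1}}{X})^2,
\]
the function $\phi-2(\Gamma-\ip{b_{k+1}}{X})^2$ is convex near $\xi$. The quadratic form $2(\Gamma-\ip{b_{k+1}}{X})^2+8K^2\|X\|^2-\Gamma^2$ is non-negative, because $\|b_{k+1}\|\le2K$. Hence $\psi$ is convex near every point outside $\Pi$.

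A line not contained in $\Pi$ meets it in at most one point. At that point the left derivative of $\psi$ along the line does not exceed the right derivative, because $\phi$ is convex and $\psi-\phi$ is smooth. So $\psi$ is convex on every such line, and by continuity on every line. This proves \eqref{eq:curved}.

Finally, let $\alpha_j(p)$ be the sum of the functions $\phi(\sum_ip_i\xi_i)$ obtained for the $d_y\le n$ coordinates of $\sY$. By \eqref{eq:small}, $0\le\alpha_j(p)\le\Lambda d_{pj}$. By \eqref{eq:curved}, the function $\alpha_j(p)+8nK^2\|x_p-x_j\|^2-\|g^y_p-g^y_j\|^2$ is convex. As $8nK^2\le\Lambda^2$, the function $\alpha_j$ is a $\Lambda$-corrector.
\end{proof}

\subsection{Arbitrary dimension}

In performance estimation the number of points is fixed and the dimension is free. For this setting we select finitely many constraints. Let $\mu>0$. We say that $A$ satisfies $\M_{\rm fin}(\mu,L)$ if $A^\mu$ satisfies \eqref{eq:My} and \eqref{eq:Mx} for all $j$ and all $p,q$ whose entries are multiples of $1/\lceil\kappa\rceil$. Each of these inequalities involves at most $2\lceil\kappa\rceil+1$ points.

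\begin{theorem}[Dimension-free interpolation]\label{teo:dimfree}
There is an absolute constant $C$ with the following property. Let $0<\mu<L$, and let a sequence of $N\ge3$ points, in any dimension, satisfy $\M_{\rm fin}(\mu,L)$. Then it is $\cS_{\mu/2,L'}$-interpolable with
\[
    L'=CL\ln N\,\ln(2\kappa).
\]
\end{theorem}
\begin{proof}
All quantities below refer to $A^{\mu/2}$. The corresponding quantities for $A^\mu$ are $g^y_i+\frac\mu2y_i$ and $d_{ij}-e_{ij}$, where $e_{ij}=\frac\mu4\|z_i-z_j\|^2$. In particular, $d_{ij}\ge e_{ij}$.

\emph{Step 1: recovering all mixed constraints.} Let the entries of $p,q$ be multiples of $1/\lceil\kappa\rceil$. Since $\frac{\mu^2}2\|y_p-y_q\|^2\le4\mu\sum_i(p_i+q_i)e_{ij}$, the hypothesis gives
\[
    \|g^y_p-g^y_q\|^2\le4L^2\|x_p-x_q\|^2+16L(d_{pj}+d_{qj}).
\]
For arbitrary $p,q$ we use Maurey's sampling argument. Apply this inequality to the empirical distributions of $\lceil\kappa\rceil$ independent samples from $p$ and from $q$, and take expectations. The expectation of the left side is at least $\|g^y_p-g^y_q\|^2$. The right side increases by a variance term, which is at most
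\[
    \frac{4L^2}{\kappa}\sum_i(p_i+q_i)\|x_i-x_j\|^2\le16L(d_{pj}+d_{qj}).
\]
The same holds for the mirror, so $A^{\mu/2}$ satisfies $\M(4L)$. Scale it so that $4L=1$, fix $j$, and use the notation \eqref{eq:local}. Then $\|X_i\|\le\Theta\sqrt{\delta_i}$, where $\Theta=4\sqrt\kappa$. By \eqref{eq:My}, we also have $\|G_i\|+\sqrt2\|X_i\|\le4\Theta\sqrt{\delta_i}$.

\emph{Step 2: an estimate at each scale.} For $k\in\Z$ put
\[
    w_{ki}=\max\bigl\{1,\ \min\{4^{-k}\delta_i,\ 2^{-k}\Theta\sqrt{\delta_i}\}\bigr\}.
\]
Let $c\in\R^I$. Apply Lemma~\ref{lem:signed} with $t=2^k$ to the part of $c$ supported on $\{i:\sqrt{\delta_i}\le2^k\Theta\}$. For these indices, $t+2\delta_i/t\le3\cdot2^kw_{ki}$. For the remaining indices, $\|G_i\|+\sqrt2\|X_i\|\le4\cdot2^kw_{ki}$. The triangle inequality, followed by squaring, gives
\begin{equation}\label{eq:weighted}
    \Bigl\|\sum_ic_iG_i\Bigr\|^2\le4\Bigl\|\sum_ic_iX_i\Bigr\|^2+32\cdot4^k\Bigl(\sum_i|c_i|w_{ki}\Bigr)^2 .
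\end{equation}

\emph{Step 3: the corrector.} Let $r=1+1/\ln N$ and $\nu_k(p)=\|(p_iw_{ki})_{i\in I}\|_r$. Let $h(s)$ equal $0$ on $[0,1]$, $s^2-1$ on $[1,5]$, and $10s-26$ for $s\ge5$. This function is convex and non-decreasing, and $h(s)\le10s$. Define
\[
    \alpha_j(p)=256\ln N\sum_{k\in\Z}4^k\,h(\nu_k(p)).
\]
All terms are convex and non-negative. At the vertex $\one_i$, the term $4^kh(\nu_k)$ vanishes if $2^k\ge\sqrt{\delta_i}$, and otherwise is at most $10\min\{\delta_i,2^k\Theta\sqrt{\delta_i}\}$. These bounds sum to at most $10(\log_2\Theta+3)\delta_i$. So the series converges uniformly on $\Delta_I$, and
\[
    0\le\alpha_j(p)\le\Lambda d_{pj},\qquad\Lambda=2560\ln N\,(\log_2\Theta+3).
\]

Suppose $d_{pj}>0$. Then $\nu_k(p)\to\infty$ as $k\to-\infty$, while $\nu_k(p)\le1$ for large $k$. Since $\nu_k\le4\nu_{k+1}$, some $k$ satisfies $1<\nu_k(p)\le4$. Near $p$ we then have $h(\nu_k)=\nu_k^2-1$. By \eqref{eq:lr} and \eqref{eq:weighted}, the function
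\[
    \alpha_j(p)+4\|x_p-x_j\|^2-\|g^y_p-g^y_j\|^2
\]
is convex near $p$. On any segment in $\Delta_I$, either $d_{pj}>0$ at all interior points or $d_{pj}$ vanishes identically. In the second case $X_i=0$ and $G_i=0$ for all indices involved, and the function is zero on the segment. So it is convex on $\Delta_I$, and $\alpha_j$ is a $\Lambda$-corrector.

The mirror is treated in the same way. Undoing the scaling and the shift, we conclude from Theorem~\ref{teo:formula} that $A$ is $\cS_{\mu/2,\,28\Lambda L+\mu/2}$-interpolable.
\end{proof}

A performance estimation problem consists of a set of sequences with $N$ points and an objective on this set. The set encodes the update rule, the optimality condition and the initial condition. Let $w(\mu,L)$ be the supremum of the objective over the $\cS_{\mu,L}$-interpolable members of the set. Let $\widehat w(\mu,L)$ be its supremum over the members that satisfy $\M_{\rm fin}(\mu,L)$. Lemma~\ref{lem:necessary} and Theorem~\ref{teo:dimfree} immediately give the following.

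\begin{corollary}
For every such problem with $N\ge3$,
\[
    w(\mu,L)\le\widehat w(\mu,L)\le w\bigl(\mu/2,\ CL\ln N\ln(2\kappa)\bigr).
\]
\end{corollary}

The constraints $\M_{\rm fin}(\mu,L)$ are linear in the values $f_i$ and in the Gram matrices of $\{x_i,g^x_i\}$ and $\{y_i,g^y_i\}$. For fixed-step methods and the usual criteria, $\widehat w$ is therefore the value of a finite, although large, semidefinite program. Suppose that a method reaches a given accuracy in $O(\kappa^a)$ oracle calls on classes with condition number $\kappa$. Tune it for a condition number of order $\kappa\ln^2(2\kappa)$. By the corollary, its guarantee on $\cS_{\mu,L}$ then follows from $\M_{\rm fin}(\mu,L)$ alone. In this sense the constraints certify every true complexity exponent.

\section{Examples: sharpness of the conditions}

\subsection{The number of points per constraint}

\begin{theorem}\label{teo:simplex}
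Let $d_x=n$, $d_y\ge1$, $0\le\mu<L$ and $1\le k\le n$. There is a sequence of $n+2$ points such that every $k+1$ of them are $\cS_{\mu,L}$-interpolable, but the whole sequence is not $\cS_{\mu,L'}$-interpolable for any $L'$. Moreover, it is $\cS_{0,L'}$-interpolable only if
\[
    4\mu L'\ge(L-\mu)^2\,\frac{n+1-k}{kn}.
\]
\end{theorem}
\begin{proof}
Let $x_0=0$, and let $x_1,\dots,x_{n+1}$ be unit vectors forming a regular simplex centered at $0$. Put $h=\sqrt{(n+1-k)/(kn)}$ and fix a unit vector $u\in\sY$. Take
\[
    y_i=0,\quad f_i=\tfrac\mu2\|x_i\|^2,\quad g^x_i=\mu x_i,\quad g^y_0=(L-\mu)h\,u,\quad g^y_i=0\ \ (i\ge1).
\]
The vertices are interpolated by $f^0=\frac\mu2\|x\|^2-\frac\mu2\|y\|^2$. If $v$ is the average of $k$ vertices, then $\|v\|^2=h^2$ and $\ip{v}{x_i}=h^2$ for each of them. These vertices together with the center are interpolated by
\[
    f^0+(L-\mu)\bigl(h-\ip{v}{x}/h\bigr)\ip{u}{y}\in\cS_{\mu,L}.
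\]
Now apply \eqref{eq:My} with $j=0$, $q=\one_0$ and $p$ uniform on the vertices, so that $x_p=x_q$. The left side equals $(L-\mu)^2h^2$. With the constant $L'$, the right side equals $0$ for $A^\mu$ and $4\mu L'$ for $A$. Lemma~\ref{lem:necessary} gives both remaining claims.
\end{proof}

The case $k=n$, together with its mirror, shows that $n+2$ cannot be lowered in Theorem~\ref{teo:main}. The case $n=2k-1$ shows that, for $\kappa\ge2$, any necessary conditions on $k+1$ points lose a factor $L'/L\ge\kappa/(32k)$, already for $2k+1$ data points. So the number of points per constraint in Theorem~\ref{teo:dimfree} is optimal up to logarithms. For $k=1$ we see that Corollary~\ref{cor:pairs} is optimal up to an absolute constant among all two-point constraints, including those of \cite{kgk26}.

\subsection{The logarithmic factor}

The next example adapts the classical use of dyadic martingales as an obstruction to uniform convexity \cite{pisier}.

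\begin{theorem}\label{teo:tree}
For every $0<\mu\le1$ and every integer $T\ge1$ there is a sequence $A$ of $4^T$ points with the following properties.
\begin{enumerate}
\item[(1)] If $A$ is $\cS_{0,L'}$-interpolable, then $L'\ge1/(8\mu)$.
\item[(2)] If $\mu T\ge1$, then $A$ satisfies $\M(\mu,8)$.
\item[(3)] If $k\ge3$ and $\mu T\ge128\ln k$, then every $k$ points of $A$ are $\cS_{\mu,15}$-interpolable.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $I=\{\pm1\}^{2T}$. For $i=(i_1,\dots,i_{2T})\in I$, let $i|s$ be its prefix of length $s$. Take an orthonormal basis $\{e_v\}$ of $\sX$ indexed by the words of odd length less than $2T$, and one of $\sY$ indexed by the words of even length less than $2T$. Put $a_{2T-1}=\sqrt T$ and $a_s=1$ otherwise. With sums over $0\le s<2T$, define
\[
    x_i=\sum_{s\text{ odd}}a_s\,i_{s+1}\,e_{i|s},\quad
    g^y_i=\sum_{s\text{ even}}i_{s+1}\,e_{i|s},\quad
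    y_i=0,\quad g^x_i=2\mu x_i,\quad f_i=\mu\|x_i\|^2 .
\]
Then $\|g^y_i\|^2=T$ and $\|x_i\|^2=2T-1$, so all $f_i$ have a common value $\bar f$. Also $\|x_i-x_j\|^2\ge2T$ for $i\ne j$.

(1) Let $f\in\cS_{0,L'}$ interpolate $A$. Choose $i$ uniformly at random and reveal its signs one at a time. Follow the conditional expectation of $(x_i,-g^y_i/L')$, which starts at $(0,0)$. In $T$ of the steps only $x$ moves, and the expected value of $f$ does not decrease, by convexity. In the other $T$ steps only $y$ moves, by $\pm e_v/L'$, and the expected value decreases by at most $1/(2L')$. Using convexity at the start and concavity at the end, we get
\[
    \bar f-4\mu T-\frac T{2L'}\le f(0,0)-\frac T{2L'}\le\mathbb E f(x_i,-g^y_i/L')\le\bar f-\frac T{L'} .
\]
Hence $L'\ge1/(8\mu)$.

For (2) and (3) we need one estimate. Let $c\in\R^I$. For a word $v$, let $m_v$ and $M_v$ be the sums of $c_i$ and of $|c_i|$ over all $i$ that begin with $v$. Denote the one-letter extensions of $v$ by $v+$ and $v-$. Then
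\[
    \Bigl\|\sum_ic_ig^y_i\Bigr\|^2=\sum_{|v|\text{ even}}(m_{v+}-m_{v-})^2\le2\sum_{|v|\text{ odd}}m_v^2 .
\]
Since $|m_v|\le|m_{v+}-m_{v-}|+2\min\{M_{v+},M_{v-}\}$, we have $m_v^2\le2(m_{v+}-m_{v-})^2+8M_{v+}M_{v-}$. Every pair of distinct indices branches at exactly one word, so $\sum_vM_{v+}M_{v-}\le\frac12\|c\|_1^2$. Let $c_{-j}$ be $c$ with its $j$-th entry removed. If $\sum_ic_i=0$, then $\|c\|_1\le2\|c_{-j}\|_1$, and we obtain
\begin{equation}\label{eq:tree}
    \Bigl\|\sum_ic_ig^y_i\Bigr\|^2\le4\Bigl\|\sum_ic_ix_i\Bigr\|^2+32\|c_{-j}\|_1^2 .
\end{equation}
Now pass to $A^\mu$. There $g^y_i$ is unchanged, $g^x_i=\mu x_i$, and $d_{ij}=\frac\mu2\|x_i-x_j\|^2\ge\mu T$ for $i\ne j$. Consequently,
\begin{equation}\label{eq:tree2}
    \|p_{-j}\|_1\le\frac{d_{pj}}{\mu T},\qquad\|g^x_p-g^x_j\|^2\le2\mu\,d_{jp}.
\end{equation}

(2) For $c=p-q$ we have $\|c_{-j}\|_1^2\le2\|c_{-j}\|_1\le2(d_{pj}+d_{qj})$. So \eqref{eq:tree} gives \eqref{eq:My} with $L=8$. The second bound in \eqref{eq:tree2} gives \eqref{eq:Mx}.

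(3) Restrict to $k$ points and put $r=1+1/\ln k$. By \eqref{eq:lr}, \eqref{eq:tree} and \eqref{eq:tree2}, the function $256\ln k\,\|p_{-j}\|_r^2$ is a $2$-corrector at $j$. The function $\|g^x_q-g^x_j\|^2$ is a $2$-corrector of the mirror. Apply Theorem~\ref{teo:formula} and undo the shift.
\end{proof}

With $\mu=1/T$, statements (1) and (2) show that even the full family of mixed constraints can lose a factor $T/64$, which is of order $\ln N$. Thus Theorem~\ref{teo:dimfree} is sharp up to the factor $\ln(2\kappa)$, and the constant in the implication $(3)\Rightarrow(4)$ of Theorem~\ref{teo:main} must grow with $n$. Statements (1) and (3) show that, if neither $N$ nor $n$ is bounded, then tests on $k$ points lose a factor of order $\kappa$, however large $k$ is.

\section{Conclusion}

We showed that constraints on mixed strategies characterize the data of smooth convex--concave functions up to a factor in the smoothness constant. In fixed dimension the factor is a constant, and exactly $\max\{d_x,d_y\}+2$ points have to be tested at a time. In arbitrary dimension, about $\kappa$ points at a time are necessary and sufficient for a performance estimation problem that is tight up to logarithms. The conditions are not exact at a prescribed value of $L$, and the optimal growth of $C_n$ remains open.

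\end{document}
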